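# Averaging Is Voting: Causal Recovery via Infrequent FedAvg on Deep Diagonal Featurizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning under domain separation, each client sees a single domain. Bai and Inouye observed that FedAvg can then generalize better to unseen domains with a few communication rounds than with one or with many. We prove that this intermediate regime can recover the invariant predictor itself, with no invariance penalty. Our model is a deep diagonal featurizer with a polynomial head, trained on the squared loss by gradient flow with small weight decay. For large depth, long rounds and nondegenerate domains, FedAvg conducts an iterated vote: each client fits the surviving variables, and averaging permanently deletes those that too few clients use. We identify the quorum exactly for linear heads and treat the unanimity regime for polynomial heads. In that regime, FedAvg recovers the invariant predictor of a nonlinear structural causal model at rate $n^{-1/2}$. This requires that the head can represent the predictor, that a faithfulness condition holds, and that every spurious variable is randomized in some domain. The number of rounds is $H+1$, where $H$ is the length of the longest causal chain of spurious variables. On explicit Gaussian examples with a fixed training budget, both fewer rounds and frequent communication leave a constant error.

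## 1 Introduction

In federated learning (FL), clients often collect data under different conditions. A scanner artifact may predict the diagnosis at one hospital and be unrelated to it at another. Domain generalization (DG) asks for a model that avoids such shortcuts. Most DG methods compare domains through an explicit penalty, which is difficult when no client holds more than one domain.

Bai and Inouye found that the communication schedule can do some of this work. On PACS with a fixed training budget, FedAvg generalized best with four rounds, beating both one-shot averaging and centralized empirical risk minimization (ERM). Their Theorem 3.3 shows, in a linear model, that one-shot averaging is closer than ERM to the invariant predictor. Both estimators remain biased there, and the intermediate regime is left open. This raises the question: *Can averaging locally overfit experts find the invariant predictor, and what determines the right number of rounds?*

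We answer this question for deep diagonal featurizers with polynomial heads, trained by gradient flow with weight decay. After long local training, every layer of a client's featurizer records which variables that client uses. Averaging turns these records into vote shares, and a featurizer of depth $L$ raises each share to the power $L$. A variable with too few votes becomes too weak to regrow against weight decay. The next round refits the remaining variables, which can expose further spurious ones.

Our contributions, all for sufficiently large depth, are as follows:

1. We describe every round of FedAvg with long local training, for arbitrary nondegenerate domains and finite samples (Theorem 3.1). The algorithm performs a vote with quorum $\lambda^{1/L}$, where $\lambda$ is the weight decay. For nonlinear heads we require this quorum to enforce unanimity.
2. We prove that $H+1$ rounds recover a representable invariant predictor in nonlinear causal models, under faithfulness and when each spurious variable is randomized in some domain (Theorem 4.3). No domain needs to be free of all shortcuts.
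3. We prove, on explicit examples, that DG error at a fixed budget is large, then small, then large again as the number of rounds grows (Theorem 5.1). The first transition is located exactly, and the second up to a polylogarithmic factor in $1/\lambda$.
4. We show that the pooled distribution and all the clients' Bayes predictors, taken together, do not determine the invariant predictor in this class (Proposition 5.2).

## 2 Background

Write $[A]=\{1,\dots,A\}$. There are $K$ training domains, with positive weights $p(k)$ that sum to one, and $C\ge K$ clients. Client $c$ holds $n$ independent samples $(x,y)\in\mathbb R^d\times\mathbb R$ from one domain $k(c)$. The averaging weights of the clients in domain $k$ sum to $p(k)$.

### 2.1 Model and training

Let $\mathcal M\subset\mathbb N^d$ be a finite set of exponents that contains those of $1,x_1,\dots,x_d$ and is closed under decreasing any coordinate. Let $q$ be its largest degree. The featurizer and head are

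$$g_\theta(x)=w^{(L)}\odot\cdots\odot w^{(1)}\odot x,\qquad h_\psi(z)=\sum_{\alpha\in\mathcal M}\psi_\alpha z^\alpha, \tag{1}$$

where $\theta=(w^{(1)},\dots,w^{(L)})$. The head is *linear* if $q=1$. On binary inputs, the multilinear head represents every function.

The *gain* of variable $j$ is $g_j=\prod_l w_j^{(l)}$. The network computes $f_\beta(x)=\sum_\alpha\beta_\alpha x^\alpha$, with $\beta_\alpha=\psi_\alpha g^\alpha$. We write $\beta_j$ for the coefficient of $x_j$ and $\beta_\varnothing$ for the intercept.

Let $\widehat{\mathcal L}_c(\beta)$ be the empirical mean of $\frac12(y-f_\beta(x))^2$ on client $c$. Local training is the flow

$$\dot\psi=-\nabla_\psi F_c,\qquad \dot\theta=-\tfrac1L\nabla_\theta F_c,\qquad F_c=\widehat{\mathcal L}_c(\beta)+\tfrac\lambda2\big(\|\psi\|^2+\|\theta\|^2\big). \tag{2}$$

The learning rate $1/L$ keeps the speed of the gains from growing with depth.

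FedAvg (McMahan et al., 2017) starts from the identity featurizer and $\psi=0$. In each round, every client runs (2) for time $\tau$ from the server's parameters, and the server averages all parameters. We write $\beta_c^r$ for client $c$'s predictor at the end of round $r$, and $\beta^r$ for the server's predictor after averaging.

### 2.2 Local experts

**Assumption 2.1** (Nondegenerate domains). In each domain, $y$ and $\phi(x)=(x^\alpha)_{\alpha\in\mathcal M}$ have finite fourth moments, and $\mathbb E_k[\phi\phi^\top]\succ0$.

For $V\subseteq[d]$, let $\mathcal M_V$ consist of the exponents supported on $V$. The *expert* $b_{k,V}$ is the population least-squares solution in domain $k$ among coefficient vectors supported on $\mathcal M_V$. Let $U_k(V)\subseteq V$ be the set of variables that appear in this polynomial.

**Assumption 2.2** (Main effects). For all $k$, $V$ and $j\in U_k(V)$, the coefficient of $x_j$ in $b_{k,V}$ is nonzero.

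This holds automatically for a linear head. For any head, it holds after translating the inputs by almost any vector $a$. Indeed, the span of the monomials is translation invariant, and the coefficient of $x_j$ in an expert $f$ becomes $\partial_jf(-a)$, a nonzero polynomial in $a$.

## 3 Expert parameter averaging as an iterated vote

**Motivating observation: depth separates use from strength.** Consider one coefficient $b=\psi w^L$. If $b\ne0$, its minimum-norm factorization has $w\approx1$ for large $L$, whatever the size of $b$. If $b=0$, it has $w=0$. The average of $w$ over clients is therefore close to the share $v$ of clients that use the variable. In the next round, the data act on this variable with strength about $v^L$, while weight decay acts with strength $\lambda$. This suggests a threshold at $v=\lambda^{1/L}$.

**Theoretical analysis.** Fix a *quorum* $\rho\in(0,1)$ that is not the sum of a subset of the weights $p(k)$, and set $\lambda=\rho^L$. Define the votes and surviving sets by

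$$V_0=[d],\qquad v_r(j)=\sum_{k:\ j\in U_k(V_{r-1})}p(k),\qquad V_r=\{j: v_r(j)>\rho\}. \tag{3}$$

We say that $\rho$ *enforces unanimity* if $\rho>1-\min_kp(k)$. In that case $V_r=\bigcap_kU_k(V_{r-1})$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that the head is linear or that $\rho$ enforces unanimity. There are constants $L_0$ and $\kappa$, depending only on the domains, their weights, $\mathcal M$ and $\rho$, with the following property. If $L\ge L_0$ and $\tau\ge L^5/\lambda$, then with probability at least $1-\kappa C/(n\lambda^2)$, in every round $r\ge1$:*

*(a) Every client learns its expert on the surviving variables: $\|\beta_c^r-b_{k(c),V_{r-1}}\|\le\kappa\lambda$.*

*(b) In every layer of the server's featurizer, the $j$-th weight is within $\kappa/L$ of $v_r(j)$.*

*(c) If all the experts $b_{k,V_{r-1}}$ equal one vector $b$, then $\|\beta^r-b\|\le\kappa\lambda$.*

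*(d) For a linear head, with $b_{k,j}$ the coefficient of $x_j$ in $b_{k,V_{r-1}}$,*

$$\Big|\beta_j^r-\Big(\sum_kp(k)\operatorname{sgn}b_{k,j}\Big)\prod_k|b_{k,j}|^{p(k)}\Big|\le\frac\kappa L. \tag{4}$$

*For population losses, these conclusions hold deterministically.*

*Remark* 3.2 (Permanence). The theorem needs no early stopping and no incoherence condition on the inputs. By (a), a deleted variable never returns, even on a client for which it is highly predictive. By (d), the averaged network takes a geometric mean of the experts, so a single zero coefficient suppresses a variable.

The proof is in Appendix A. Its main difficulty is that the local objective is nonconvex, so we must determine which local minimum the flow selects. We first show that a client fits the surviving variables before weight decay can remove any that it needs. We then prove a gradient inequality that controls the slow removal of the others.

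For one round, a similar effect occurs with fully connected layers and no preferred coordinates.

**Proposition 3.3.** *Train $x\mapsto\Psi W_L\cdots W_1x$ by (2) on population squared losses with vector-valued $y$, starting from $W_l=I_d$ and $\Psi=0$. Suppose $\mathbb E_k[xx^\top]=I$ for all $k$. Let $\Pi$ be the orthogonal projector onto the intersection of the row spaces of the matrices $\mathbb E_k[yx^\top]$. For large $L$, after one round with $\tau\ge L^5/\lambda$, the server's featurizer $W=W_L\cdots W_1$ satisfies*

$$\|W(I-\Pi)\|\le\kappa/L,\qquad \|Wv\|\ge\|v\|/\kappa\quad\text{for }v\in\operatorname{range}\Pi,$$

*where $\kappa$ does not depend on $L$ or $\tau$.*

## 4 Recovering the invariant predictor

Partition $[d]$ into invariant variables $\mathcal I$ and spurious variables $\mathcal S$, and fix a directed acyclic graph on $\mathcal S$. Domain $k$ follows the structural equations

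$$y=f^*(x_{\mathcal I})+\xi,\qquad x_j=\varphi_{k,j}\big(x_{\mathcal I},y,u,x_{\mathrm{pa}(j)},\xi_j\big)\quad(j\in\mathcal S). \tag{5}$$

Here $f^*=f_{\beta^*}$ is representable by the head, $u$ is a hidden confounder, and the mechanisms $\varphi_{k,j}$ are arbitrary. The law of $(x_{\mathcal I},\xi,u)$ may depend on $k$, subject to $\mathbb E_k[\xi\mid x_{\mathcal I}]=0$. The noises $\xi_j$ are independent of each other and of $(x_{\mathcal I},\xi,u)$.

Let $H$ be the number of vertices on a longest directed path in the graph. Let $\mathcal P\subseteq\mathcal I$ be the set of variables that appear in $f^*$.

**Assumption 4.1** (Each shortcut fails somewhere). For every $j\in\mathcal S$, some domain $k$ *cuts* $j$, meaning that $\varphi_{k,j}$ depends only on $\xi_j$.

**Assumption 4.2** (Faithfulness). For all $k$ and all $V\supseteq\mathcal P$, we have $\mathcal P\subseteq U_k(V)$.

The second assumption excludes exact cancellation of a true cause. The algorithm is not told the partition, the graph or the cuts.

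**Theorem 4.3.** *Consider model (5) under Assumptions 2.1, 2.2, 4.1 and 4.2, and let $\rho$ enforce unanimity. If $L\ge L_0$ and $\tau\ge L^5/\lambda$, then with probability at least $1-\kappa C/(n\lambda^2)$,*

$$\|\beta^R-\beta^*\|\le\kappa\lambda\qquad\text{for every }R\ge H+1.$$

**Corollary 4.4.** *In this setting, fix $C$ and a failure probability $\eta$. For large $n$, depth $\Theta(\log n)$ and $H+1$ rounds of length $O(\sqrt n\log^5n)$ give $\|\beta^{H+1}-\beta^*\|=O(n^{-1/2})$ with probability at least $1-\eta$. On this event, every test distribution satisfies*

$$\mathbb E_{\rm test}\big(f_{\beta^{H+1}}(x)-f^*(x)\big)^2=O\big(\|\mathbb E_{\rm test}\phi\phi^\top\|/n\big).$$

The proofs are in Appendix C. Each round deletes the spurious variables that have no surviving descendants. After $H$ rounds none remain, and one further round removes the bias that they caused in the invariant coefficients. The number of rounds is thus governed by the causal graph. If all spurious variables are generated directly from $y$, two rounds suffice.

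## 5 Communication frequency at a fixed budget

We now fix the total training time $T$ and vary the number of rounds $R$, so that $\tau=T/R$.

**An explicit family.** Fix $H\ge1$. The inputs are $x_0,x_1,\dots,x_H,x_\star$. Let $x_0,u,\xi_0,\dots,\xi_H,\xi_\star$ be independent standard Gaussians, and set

$$y=x_0+\xi_0+u,\qquad x_j=x_{j-1}+\xi_0+\xi_j\quad(j\in[H]),\qquad x_\star=u. \tag{6}$$

Cutting $j$ replaces its equation by $x_j=\xi_j$. Domain 1 cuts $\star$ and the odd $j\in[H]$, while domain 2 cuts the even $j\in[H]$. We use equal weights, one client per domain, population losses and a linear head.

The invariant predictor is $f^*=x_0$. On the test domain that cuts all spurious variables, the excess risk is $\mathcal E(R)=\frac12\|\beta^R-\beta^*\|^2$.

**Theorem 5.1.** *This family satisfies Assumptions 2.1, 2.2, 4.1 and 4.2. There is $c_H>0$ such that, for fixed $\rho>1/2$, large $L$ and every $T\ge(H+1)L^5/\lambda$,*

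$$\begin{aligned}\mathcal E(R)&\ge c_H&&\text{if }1\le R\le H,\\ \mathcal E(R)&=O(\lambda^2)&&\text{if }H+1\le R\le\lambda T/L^5,\\ \mathcal E(R)&\ge c_H&&\text{if }R\ge\lambda T.\end{aligned}$$

*For fixed $\rho<1/2$ and large $L$, we have $\mathcal E(R)\ge c_H$ in all three ranges.*

Thus the round count in Theorem 4.3 is sharp, and its local training time is sharp up to the factor $L^5$. The last statement shows that its depth requirement is also sharp on this family, since $\rho>1/2$ means $L>\log_2(1/\lambda)$.

The information available at the two ends of the communication spectrum can also be insufficient for any algorithm.

**Proposition 5.2.** *There are two instances of (5) with $H\le2$, both satisfying the assumptions of Theorem 4.3 for a linear head, that have the same pooled distribution and the same conditional law of $y$ given $x$ in each domain. Their invariant coefficient vectors are at distance $1/4$.*

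Any rule based only on the pooled distribution and the clients' Bayes predictors therefore has error at least $1/8$ on one of these instances. Three rounds of FedAvg solve both.

## 6 Related work

### 6.1 Implicit invariance learning

Besides Bai and Inouye, the closest work is Xu et al. (2024). They prove that large-step SGD, run sequentially over environments, learns the invariant signal in matrix sensing at a prescribed stopping time. They assume restricted isometry, nearly orthogonal invariant and spurious subspaces, and strongly fluctuating spurious coefficients. Our mechanism is averaging, and it allows correlated inputs, nonlinear causal graphs and arbitrarily many further rounds. Our cut assumption and their fluctuation assumption are incomparable. Collins et al. (2022) show that FedAvg learns a shared linear representation spanning the clients' tasks, whereas the vote retains what the clients have in common.

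### 6.2 Explicit causal selection

Peters et al. (2016) and Arjovsky et al. (2019) pursue invariance through tests or penalties. Yu et al. (2018) propose intersecting Markov blankets across interventional datasets to identify direct causes. With a universal head and unanimity, one step of (3) is the regression analogue of their intersection. Example (6) shows why this step must be iterated, and Theorem 3.1 shows that FedAvg carries out the iteration.

### 6.3 Model averaging

Zaman et al. (2023) show experimentally that weight averaging preserves shared skills and forgets unshared shortcuts. Qu and Horváth (2024) study the attenuation of features with depth in merged networks. Parascandolo et al. (2021) advocate geometric means and sign agreement for learning invariances, and Tenison et al. (2023) use sign-agreement masks in FL. Equation (4) derives a related rule from ordinary averaging. In contrast, averaging local Lasso solutions generically takes the union of their supports (Bolouri, 2026).

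### 6.4 Gradient flow with weight decay

Our proof adapts several known tools: layer balance identities (Du et al., 2018), mirror potentials for diagonal networks (Woodworth et al., 2020), and singular-vector decoupling (Saxe et al., 2014). Ziyin et al. (2022) show that weight decay makes the origin a local minimum of deep linear networks. Boursier et al. (2025) establish fast fitting followed by slow norm minimization for a fixed model. We need estimates that are uniform as depth grows and gains become exponentially small, and we prove these directly.

## 7 Conclusion and discussion

For the networks studied here, local training identifies the variables that a domain uses, and averaging deletes those with insufficient support. Repeating this process recovers the invariant predictor under our causal assumptions. A round must be long enough for weight decay to act, and there must be enough rounds to work through the spurious graph. At a fixed budget, these two requirements produce an interior optimum.

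The results concern gradient flow and the squared loss, and we have not tracked how the constants depend on dimension. The multi-round analysis uses a diagonal featurizer. Moreover, the vote detects whether a variable is used, so a shortcut that is merely weaker in one domain can survive. This includes the variance-only shifts studied by Bai and Inouye. Extending the analysis to such shifts and to fully connected nonlinear featurizers remains open.

# Appendix

## A Proof of Theorem 3.1

Throughout, $L$ is large. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $L$, time, the round, $n$ and $C$. Since $\lambda=\rho^L$, we have $\lambda L^a\to0$ for every fixed $a$. Choose $0<\rho_-<\rho<\rho_+<1$ so that $[\rho_-,\rho_+]$ contains no subset sum of the domain weights.

The layers start equal, and both (2) and averaging keep them equal. Write $w_j$ for their common $j$-th weight, so that $g_j=w_j^L$. The flow exists for all time because its objective is coercive. Each $w_j$ stays positive because $\{w_j=0\}$ is invariant.

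### A.1 One client in one round

Fix $U\subseteq V\subseteq[d]$ and a vector $b$ supported on $\mathcal M_U$, with $|b_j|\ge\delta>0$ for $j\in U$. Let $\mathcal L\ge0$ be a quadratic loss such that, for a constant $\mu>0$,

$$\mu I\preceq\nabla^2\mathcal L\preceq\mu^{-1}I,\qquad \mathcal L(b)\lesssim1,\qquad \|(\nabla\mathcal L(b))_{\mathcal M_V}\|\le\lambda. \tag{7}$$

In the coordinates $s=(\log g_j)_{j\in U}$, the part of the penalty associated with $U$ is $\lambda\Phi_\beta(s)$, where

$$\Phi_\beta(s)=\frac12\sum_{\alpha\in\mathcal M_U}\beta_\alpha^2e^{-2\alpha\cdot s}+\frac L2\sum_{j\in U}e^{2s_j/L}.$$

If $|\beta_j|\ge\delta/2$ for all $j\in U$, then

$$\Phi_\beta(s)\ge\frac{L|U|}2+\sum_{j\in U}\Big(\frac{\delta^2}8e^{-2s_j}+s_j\Big),\qquad \nabla^2\Phi_\beta(s)\succeq\frac{\delta^2}2\operatorname{diag}(e^{-2s_j}). \tag{8}$$

Since $\Phi_b(0)=(L|U|+\|b\|^2)/2$, the function $\Phi_b$ has a unique minimizer $s^\circ$, bounded uniformly in $L$. Set $\psi_\alpha^\circ=b_\alpha e^{-\alpha\cdot s^\circ}$ on $\mathcal M_U$, and $\psi_\alpha^\circ=0$ elsewhere.

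For a constant $B>1$, call a state *$V$-admissible* if:

- $\|\psi\|\le B$;
- $w_j<\rho_-$ for $j\notin V$;
- $\rho_+^L\le g_j\le B$ for $j\in V$;
- when $q\ge2$, also $g_j\ge1/B$ for $j\in V$.

**Lemma A.1.** *Run (2) with loss $\mathcal L$ from a $V$-admissible state. At every time $t\ge L^5/\lambda$,*

$$\|\beta-b\|\lesssim\lambda,\qquad \|s-s^\circ\|+\|\psi-\psi^\circ\|+\sum_{j\notin U}w_j\lesssim\sqrt\lambda.$$

*Proof.* **Step 1: Basic estimates.** Let $F$ be the regularized objective and let $G=\nabla\mathcal L(\beta)$. Write $G_V$ and $G_U$ for the restrictions of $G$ to $\mathcal M_V$ and $\mathcal M_U$. The flow is $\dot\psi_\alpha=-P_\alpha$ and $L\dot w_j=-Q_j$, where

$$P_\alpha=g^\alpha G_\alpha+\lambda\psi_\alpha,\qquad Q_j=\frac1{w_j}\sum_\alpha\alpha_j\beta_\alpha G_\alpha+\lambda w_j. \tag{9}$$

Thus $\dot F=-\Gamma^2$, with $\Gamma^2=\|P\|^2+\|Q\|^2$. Since $F(0)\lesssim1$, we have $\|\beta\|+\|G\|\lesssim1$ at all times.

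Define $N_j=\sum_\alpha\alpha_j\psi_\alpha^2$ and $D_j=Lw_j^2-N_j$. Equation (9) gives the balance identity

$$-\tfrac12\dot D_j=w_jQ_j-\sum_\alpha\alpha_j\psi_\alpha P_\alpha=\lambda(w_j^2-N_j). \tag{10}$$

In particular, $\dot D_j\ge-2\lambda D_j/L$. For $j\in V$, admissibility gives $D_j(0)=Lw_j(0)^2(1-O(1/L))>0$. With $\gamma_j=(D_j/L)^{L/2}$, it follows that

$$N_j\le Lw_j^2,\qquad g_j(t)\ge\gamma_j(t)\ge\gamma_j(0)e^{-\lambda t}\gtrsim g_j(0)e^{-\lambda t}\qquad(j\in V). \tag{11}$$

Call $j$ *silent* when $w_j\le\rho_-$. Let $t^*$ be the supremum of the times up to which every $j\notin V$ is silent and, if $q\ge2$, every gain is at most $L^q$. We work before $t^*$ until we show that $t^*=\infty$. If $j$ is silent and $\alpha_j\ge1$, then

$$g^\alpha\le w_j^2\rho_-^{L-2}L^{q^2}\le\lambda w_j^2/L^2. \tag{12}$$

For $\alpha\notin\mathcal M_V$, this gives $\dot\psi_\alpha=-\lambda\psi_\alpha+O(\lambda)$, and hence $|\psi_\alpha|\lesssim1$.

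We next bound $w$. If $q\ge2$, the gain bound gives $w_j\le2$. If $q=1$, then $w_j\ge2$ implies $|\psi_j|=|\beta_j|/g_j<1$, and so $\dot D_j<0$. Therefore $D_j$ cannot cross $4L$, and $w_j\le3$. Together with (11) and $\psi_\varnothing=\beta_\varnothing$, this proves

$$\|w\|\lesssim1,\qquad\|\psi\|^2\lesssim L. \tag{13}$$

By (9), (12) and (13), every silent $j$ and every $\alpha$ with $\alpha_j\ge1$ satisfy

$$|\beta_\alpha|\le\lambda w_j^2/L,\qquad Q_j\ge\lambda w_j/2,\qquad w_j+|\psi_\alpha|\lesssim\Gamma/\lambda. \tag{14}$$

In particular, silent weights decrease. Hence $t^*=\infty$ when $q=1$, and only the gain bound can fail when $q\ge2$.

Let $\varepsilon=(\beta-b)_{\mathcal M_V}$, and let $\Sigma\succeq\mu I$ be the corresponding block of the Hessian. By (7) and (14),

$$G_V=\Sigma\varepsilon+O(\lambda),\qquad \mathcal L(\beta)-\mathcal L(b)=\tfrac12\varepsilon^\top\Sigma\varepsilon+O(\lambda\|\varepsilon\|)+O\Big(\frac\lambda L\sum_{j\notin V}w_j^2\Big). \tag{15}$$

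The nonincreasing quantity $E=F-\mathcal L(b)$ therefore satisfies

$$\tfrac\mu2\|\varepsilon\|^2-O(\lambda)\le E\lesssim\|\varepsilon\|^2+\lambda L. \tag{16}$$

Since $b$ vanishes outside $\mathcal M_U$, (15) also gives

$$\sum_{\alpha\in\mathcal M_V\setminus\mathcal M_U}\beta_\alpha G_\alpha\ge\varepsilon^\top G_V-\|\varepsilon\|\|G_U\|\ge\tfrac\mu2\|\varepsilon\|^2-O(\|G_U\|^2+\lambda^2). \tag{17}$$

Finally, whenever $|\beta_j|\ge\delta/2$ for all $j\in U$, (9) and (13) imply

$$g_j\gtrsim L^{-1/2}\quad(j\in U),\qquad \|G_U\|^2\lesssim L^q(\Gamma^2+\lambda^2L). \tag{18}$$

**Step 2: The client keeps the variables it needs.** We prove that

$$t^*=\infty,\qquad |\beta_j(t)|\ge\delta/2\quad\text{for }j\in U\text{ and }t\ge1/\lambda. \tag{19}$$

*Linear head.* The initial gains may be exponentially small, so we use the potential

$$Y=\frac12\varepsilon_\varnothing^2+\sum_{j\in V}\bigg[\frac12\psi_j^2-b_j\int_0^{\psi_j}\Big(\frac{D_j+z^2}L\Big)^{-L/2}dz\bigg].$$

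With $D_j$ held fixed, $\partial Y/\partial\psi_j=\varepsilon_j/g_j$. On $[0,1/\lambda]$, (11) gives $\gamma_j\gtrsim\rho_+^L$, and hence $D_j\gtrsim L$. By (10) and (13),

$$|Y|\lesssim L\rho_+^{-L},\qquad |\partial Y/\partial D_j|\lesssim\sqrt L\,\rho_+^{-L},\qquad|\dot D_j|\lesssim\lambda L.$$

Consequently,

$$\dot Y=-\varepsilon^\top G_V+O(\lambda L^{3/2}\rho_+^{-L})\le-\mu\|\varepsilon\|^2+O(\lambda L^{3/2}\rho_+^{-L}).$$

Averaging over $[0,1/\lambda]$, we find a time at which $\|\varepsilon\|^2\lesssim L^{3/2}(\rho/\rho_+)^L=o(1)$. By (16) and the monotonicity of $E$, we have $\|\varepsilon\|=o(1)$ from that time onward. This proves (19).

*Nonlinear head.* Put $t_1=L^2\le1/\lambda$. Up to time $\min(t_1,t^*)$, (11) gives $g_j\gtrsim1$ on $V$. Thus $\|G_V\|\lesssim\Gamma+\lambda\sqrt L$, and (15)–(16) give $E\lesssim\Gamma^2+\lambda L$. Since $\dot E=-\Gamma^2$, there is a constant $c>0$ such that

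$$E\lesssim e^{-ct}+\lambda L,\qquad\|\varepsilon\|^2\lesssim e^{-ct}+\lambda L.$$

The derivatives of $\|\psi\|^2$ and $Lw_j^2$ are at most $2q\sum_\alpha|\beta_\alpha G_\alpha|\lesssim\|\varepsilon\|+\lambda$. This bound has integral $O(1)$ on the interval. Since $Lw_j(0)^2\le L+O(1)$, the head and all gains stay bounded by constants. In particular, $t^*>t_1$.

We now have $E(t_1)\lesssim\lambda L$. By (16),

$$\|\varepsilon(t)\|^2\lesssim\lambda L\quad(t_1\le t<t^*),\qquad\int_{t_1}^{t^*}\Gamma^2\,dt\lesssim\lambda L.$$

So $|\beta_j|\ge\delta/2$ on $U$, and (18) applies on this interval. Let $Z=\sum_{\alpha\notin\mathcal M_U}\psi_\alpha^2$. Equations (14), (17) and (18) give

$$\dot Z=-2\lambda Z-2\sum_{\alpha\notin\mathcal M_U}\beta_\alpha G_\alpha\le-2\lambda Z+O(L^q\Gamma^2+\lambda/L).$$

Integration yields $Z(t)\lesssim e^{-2\lambda(t-t_1)}+1/L$.

Consider a maximal subinterval of $[t_1,t^*)$ on which $g_j\ge L^{q/2}$. It begins with $g_j=L^{q/2}$. By (18), every $\alpha\in\mathcal M_U$ with $\alpha_j\ge1$ has $g^\alpha\gtrsim\sqrt L$ there, and hence $\psi_\alpha^2\lesssim1/L$. Therefore $N_j\lesssim e^{-2\lambda(t-t_1)}+1/L$.

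Since $w_j\ge1$ on this subinterval, (10) gives $\dot D_j\le O(\lambda e^{-2\lambda(t-t_1)})$. Thus $Lw_j^2=D_j+N_j$ increases by at most $O(1)$, and so does $\log g_j=\frac L2\log w_j^2$. We conclude that $g_j\lesssim L^{q/2}$, which stays strictly below $L^q$. This proves (19).

**Step 3: A gradient inequality.** For either type of head, define $Z$ as above and put

$$\Delta=E-\lambda\Phi_b(s^\circ)=[\mathcal L(\beta)-\mathcal L(b)]+\lambda[\Phi_\beta(s)-\Phi_b(s^\circ)]+\frac\lambda2\Big[Z+L\sum_{j\notin U}w_j^2\Big]. \tag{20}$$

We claim that

$$\Delta\lesssim L^3\Gamma^2/\lambda+\lambda^2\qquad(t\ge1/\lambda). \tag{21}$$

Let $Z'=\sum_{\alpha\in\mathcal M_V\setminus\mathcal M_U}\psi_\alpha^2$. Summing over the same exponents,

$$\sum\beta_\alpha G_\alpha+\lambda Z'=\sum\psi_\alpha P_\alpha\le\frac{\Gamma^2}{2\lambda}+\frac{\lambda Z'}2.$$

Together with (17), this gives

$$\|\varepsilon\|^2+\lambda Z'\lesssim\Gamma^2/\lambda+\|G_U\|^2+\lambda^2. \tag{22}$$

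If $\Gamma>\lambda/L$, then (16), (18) and (22) give $\Delta\le E\lesssim\Gamma^2/\lambda+\lambda L\lesssim L^3\Gamma^2/\lambda$, as required.

Suppose instead that $\Gamma\le\lambda/L$. By (10) and (13), for every $j$,

$$|w_j^2-N_j|\lesssim(1+\|\psi\|)\Gamma/\lambda\lesssim L^{-1/2}. \tag{23}$$

Hence $\|\psi\|\lesssim1$. By (19), $g_j\gtrsim1$ on $U$, and then (9) gives $\|G_U\|\lesssim\lambda$. Equation (22) becomes

$$\|\varepsilon\|^2+\lambda Z'\lesssim\Gamma^2/\lambda+\lambda^2.$$

This bound and (14) show that $Z=o(1)$. For $j\notin U$ we have $N_j\le qZ$, so (23) shows that $j$ is silent. Applying (14) to all these variables gives

$$Z+\sum_{j\notin U}w_j^2\lesssim\Gamma^2/\lambda^2.$$

For $j\in U$, the first inequality in (23) now yields

$$\partial_j\Phi_\beta(s)=w_j^2-\sum_{\alpha\in\mathcal M_U}\alpha_j\beta_\alpha^2g^{-2\alpha}=O(\Gamma/\lambda).$$

Here $w_j^2\ge1-O(1/L)$, while the sum is $O(g_j^{-2})$. It follows that $g_j\lesssim1$, so $s$ is bounded. By the strong convexity in (8),

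$$\Phi_\beta(s)-\Phi_\beta(s^\circ)\lesssim\|\nabla\Phi_\beta(s)\|^2\lesssim\Gamma^2/\lambda^2.$$

Also $|\Phi_\beta(s^\circ)-\Phi_b(s^\circ)|\lesssim\|\varepsilon\|$. Substituting these bounds and (15) into (20) gives $\Delta\lesssim L\Gamma^2/\lambda+\lambda^2$. This proves (21).

**Step 4: Convergence.** Since $\dot\Delta=-\Gamma^2$, (21) and Grönwall's inequality give, for some constant $c>0$,

$$\Delta(t)\lesssim e^{-c(\lambda t-1)/L^3}+\lambda^2\lesssim\lambda^2\qquad(t\ge L^5/\lambda).$$

Insert (15) into (20), absorbing the last error term of (15) into the penalty. We obtain

$$\frac\mu4\|\varepsilon\|^2+\lambda[\Phi_\beta(s)-\Phi_b(s^\circ)]+\frac\lambda4\Big[Z+L\sum_{j\notin U}w_j^2\Big]\lesssim\lambda^2. \tag{24}$$

In particular, $\Phi_\beta(s)\le\Phi_b(0)+O(\lambda)$, so (8) shows that $s$ is bounded. Strong convexity of $\Phi_b$ then gives

$$\Phi_\beta(s)-\Phi_b(s^\circ)\ge c\|s-s^\circ\|^2-O(\|\varepsilon\|).$$

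Substitution in (24) yields $\|\varepsilon\|\lesssim\lambda$, and then $\|s-s^\circ\|^2+Z+\sum_{j\notin U}w_j^2\lesssim\lambda$. The coefficients outside $\mathcal M_V$ are $O(\lambda)$ by (14). On $\mathcal M_U$ we have $\psi_\alpha=\beta_\alpha e^{-\alpha\cdot s}$, which gives the remaining bound on $\psi$. $\square$

### A.2 Averaging and induction

By Chebyshev's inequality, with probability $1-O(C/(n\lambda^2))$, all empirical second moments of $(\phi(x),y)$ on all clients are within a small constant times $\lambda$ of their population values. On this event, (7) holds for every client $c$ and every $V$, with $b=b_{k(c),V}$ and $U=U_{k(c)}(V)$. There are finitely many experts, so Assumption 2.2 supplies a common $\delta>0$.

Choose $B\ge2$ to be at least twice every $\|\psi^\circ\|$ and $e^{|s_j^\circ|}$, over all experts and all $L$. This choice depends only on the experts. We then take $L$ large.

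The initial state is $V_0$-admissible. Suppose that round $r$ starts from a $V_{r-1}$-admissible state. Lemma A.1 gives (a). It also shows that each client ends with $\|\psi\|\le B$, with $g_j\in[1/B,B]$ for the variables it uses, and with $w_j=O(\sqrt\lambda)$ for the others. A used variable therefore has $w_j=1+O(1/L)$, and averaging proves (b).

Every vote lies outside $[\rho_-,\rho_+]$. Thus the averaged weights exceed $\rho_+$ on $V_r$ and are below $\rho_-$ elsewhere. Averaging preserves the upper bounds on $\|\psi\|$ and $g_j$. If $q\ge2$, every client uses every variable in $V_r$, so it also preserves $g_j\ge1/B$ on $V_r$. The new state is $V_r$-admissible, which completes the induction.

For (c), all clients have the same $U$, $s^\circ$ and $\psi^\circ$. The server's coefficients outside $\mathcal M_U$ contain a gain of size $(O(\sqrt\lambda))^L$, so they are $O(\lambda)$. For $j\in U$, put $z_j=L(w_j-1)$. The clients' vectors $(\psi,z)$ are bounded and lie within $O(\sqrt\lambda)$ of each other, and the server averages them linearly. For $\alpha\in\mathcal M_U$, the map

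$$(\psi,z)\mapsto\psi_\alpha\prod_j(1+z_j/L)^{L\alpha_j}$$

has second derivatives bounded uniformly in $L$ on bounded sets. Taylor expansion at the average shows that $\beta_\alpha^r$ differs from the average of the $\beta_{c,\alpha}^r$ by $O(\lambda)$. Now (a) gives (c).

For (d), suppose first that some $b_{k,j}$ is zero. Then $v_r(j)\le1-\min_kp(k)$, and (b) makes $\beta_j^r$ exponentially small. Otherwise, direct minimization of $\Phi_b$ in domain $k$ gives

$$s_j^\circ=\tfrac L{L+1}\log|b_{k,j}|,\qquad\psi_j^\circ=\operatorname{sgn}(b_{k,j})\,|b_{k,j}|^{1/(L+1)}.$$

The server's head weight is therefore $\sum_kp(k)\operatorname{sgn}b_{k,j}+O(1/L)$. Its layer weight is $1+L^{-1}\sum_kp(k)\log|b_{k,j}|+O(L^{-2})$. Raising the latter to the power $L$ proves (4). $\square$

## B Proof of Proposition 3.3

*Proof.* For domain $k$, take a singular value decomposition $\mathbb E_k[yx^\top]=\sum_j\sigma_ja_jv_j^\top$ with $\sigma_j>0$, and extend the $v_j$ to an orthonormal basis. The flow preserves the form

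$$W_l=\sum_jw_jv_jv_j^\top,\qquad\Psi=\sum_j\psi_ja_jv_j^\top.$$

Each singular direction follows the scalar version of (2) with loss $\frac12(\psi_jw_j^L-\sigma_j)^2$. In the remaining directions, $w_j=e^{-\lambda t/L}$. By Lemma A.1, all of the client's layers equal one positive semidefinite matrix $\Pi_k+O(1/L)$, where $\Pi_k$ projects onto its row space.

Each server layer is therefore the same positive semidefinite matrix $\overline W=\sum_kp(k)\Pi_k+O(1/L)$. The matrix $\sum_kp(k)\Pi_k$ is the identity on $\operatorname{range}\Pi$ and has norm strictly below one on the orthogonal complement. By Weyl's inequality, $\overline W$ has $\operatorname{rank}\Pi$ eigenvalues equal to $1+O(1/L)$, and its other eigenvalues are bounded away from one. By the Davis–Kahan theorem, the spectral projector $\Pi'$ of the first group satisfies $\|\Pi'-\Pi\|=O(1/L)$.

The eigenvalues of $W=\overline W^L$ lie between two positive constants on $\operatorname{range}\Pi'$ and are exponentially small on its complement. Both claims follow. $\square$

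## C Proofs of Theorem 4.3 and Corollary 4.4

*Proof.* Assumption 4.2 gives $\mathcal P\subseteq V_r$ for every $r$, by induction.

Define the height of $j\in\mathcal S$ as the number of vertices on a longest directed path starting at $j$. We show by induction that $V_r$ contains no spurious variable of height at most $r$. This is trivial for $r=0$. Since $V_r\subseteq V_{r-1}$, it suffices to consider $j\in V_{r-1}$ of height exactly $r$.

Its proper descendants have smaller heights, so none belongs to $V_{r-1}$. In a domain $k$ that cuts $j$, the variable $x_j$ is therefore independent of $(y,x_{V_{r-1}\setminus\{j\}})$. Integrate $x_j$ out of the expert $b_{k,V_{r-1}}$. The resulting polynomial remains in the same class because $\mathcal M$ is downward closed, and its risk is no larger by Jensen's inequality. The minimizer is unique, so $j\notin U_k(V_{r-1})$. Unanimity gives $j\notin V_r$.

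For $r\ge H$, we thus have $\mathcal P\subseteq V_r\subseteq\mathcal I$. Hence $\mathbb E_k[y\mid x_{V_r}]=f^*$ and $b_{k,V_r}=\beta^*$ for all $k$. Theorem 3.1(c) proves Theorem 4.3.

For the corollary, take the largest $L$ with $\rho^L\ge\sqrt{\kappa C/(n\eta)}$, and set $\tau=L^5/\lambda$. Then $\lambda=\Theta(n^{-1/2})$. The test bound follows from $f_\beta-f^*=(\beta-\beta^*)^\top\phi$. $\square$

## D Proof of Theorem 5.1

### D.1 Long rounds

Since $\xi_0=y-x_0-u$, the family has the form (5), with $\mathcal I=\{0\}$ and longest spurious path $1\to\cdots\to H$. Assumptions 2.1, 2.2 and 4.1 are immediate.

For faithfulness, consider any $V\ni0$. The coefficient of $x_0$ is one, except in domain 2 when $1\in V$. In that case it is one minus the regression weight on the observation $x_1-x_0=\xi_0+\xi_1$. This weight is $\sigma^2/(1+\sigma^2)\le1/2$, where $\sigma^2\le1$ is the conditional variance of $\xi_0$ given $x_{V\setminus\{1\}}$. So Assumption 4.2 holds.

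The variable $x_\star$ is independent of the other inputs. Its coefficient is zero in domain 1 and one in domain 2. On the variables $\{0,\dots,m\}$, let $J\subseteq[m]$ be the set of indices that a given domain does not cut. Gaussian conditioning gives the expert

$$x_0+\frac1{|J|+1}\sum_{j\in J}(x_j-x_{j-1}).$$

Because cut and uncut indices alternate, this expert uses every variable except $x_m$ when $m\ge1$ is cut. For $\rho>1/2$, it follows that $V_r=\{0,\dots,H-r\}$ for $1\le r\le H$. For $\rho<1/2$, we have $V_r=V_0$ for all $r$.

Whenever $m\ge1$, the coefficient of $x_0$ is one in domain 1 and at most $H/(H+1)$ in domain 2. By (4),

$$\beta_0^R\le\sqrt{H/(H+1)}+O(1/L)$$

for $R\le H$, and also for all $R\le\lambda T/L^5$ if $\rho<1/2$. This proves the lower bounds for long rounds. The upper bound is Theorem 4.3.

### D.2 Frequent communication

Let $R\ge\lambda T$, so that $\lambda\tau\le1$. The coordinate $\star$ evolves independently of the others, and we drop its index. We show that its final coefficient is at least $\sqrt\eta/20$, where $\eta=10^{-8}$.

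Let subscripts $i=1,2$ denote the clients, with targets $b_1=0$ and $b_2=1$. Unmarked quantities refer to the start of a round, and bars to the average at its end. With $a_i=g_i^2+\beta_i^2/w_i^2$ and $\gamma_i=(w_i^2-\psi_i^2/L)^{L/2}$, equations (9) and (10) give

$$\dot\psi_i=g_i(b_i-\beta_i)-\lambda\psi_i,\qquad(\log g_i)'=\frac{\beta_i(b_i-\beta_i)}{w_i^2}-\lambda,$$

$$\dot\beta_i=a_i(b_i-\beta_i)-2\lambda\beta_i,\qquad(\log\gamma_i)'=\lambda\frac{\psi_i^2-w_i^2}{w_i^2-\psi_i^2/L}\ge-\lambda. \tag{25}$$

Suppose that $0\le\beta\le1$ and $Lw^2>\psi^2$, as holds initially. Both local flows preserve these conditions. Moreover, $\psi_1\le\psi e^{-\lambda t}\le\psi_2$ and $g_1\le ge^{-\lambda t}\le g_2$. Hence $\beta_1\le\beta_2$ and $a_1\le a_2$, and averaging preserves the conditions too.

The function $\sqrt{w^2-\psi^2/L}$ is concave on this cone. Together with the arithmetic–geometric mean inequality, this gives

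$$\bar\gamma\ge\sqrt{\gamma_1\gamma_2},\qquad\bar\beta\ge\sqrt{\beta_1\beta_2},\qquad\bar\beta\ge\tfrac12\beta_2\sqrt{g_1/g_2}. \tag{26}$$

**The coefficient.** Suppose that $\gamma\ge\eta$. Then $g_i\ge\gamma_i\ge\gamma/3$ throughout the round. For large $L$, it follows that $\dot\beta_2>0$ whenever $\beta_2\le1/4$. There are two cases.

*Case 1: $\beta_2(\tau)\ge1/4$.* Whenever $g_2\ge1$, we have $\psi_2\le1\le w_2$. At such times $\gamma_2$ is nonincreasing and $g_2\le2\gamma_2$. At all other times $\gamma_2\le g_2<1$. Thus $g_2\le2\max(1,\gamma)$ throughout, and (26) gives

$$\bar\beta\ge\tfrac18\sqrt{\eta/6}\ge\sqrt\eta/20.$$

*Case 2: $\beta_2<1/4$ throughout.* If $\beta>0$, then

$$(\log\beta_1\beta_2)'=-a_1+a_2(1/\beta_2-1)-4\lambda\ge2a_2-4\lambda>0.$$

By (26), $\bar\beta\ge\beta$.

**An invariant region.** We claim that a round preserves the region $\{\gamma\ge\eta,\ \beta\ge\sqrt\eta/20\}$. The two cases above handle $\beta$. If $\gamma\ge3\eta$, then (25) and (26) give $\bar\gamma\ge\eta$.

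Suppose that $\gamma<3\eta$. Client 2 keeps $\beta_2\ge\sqrt\eta/20$ throughout the round. If both $\gamma_2\le9\eta$ and $\psi_2^2\le2w_2^2$ held, we would have $g_2\le3\gamma_2\le27\eta$. This would give $\beta_2\le39\eta<\sqrt\eta/20$, a contradiction. By (25), $(\log\gamma_2)'\ge\lambda$ whenever $\gamma_2\le9\eta$. Hence $\gamma_2(\tau)\ge\gamma e^{\lambda\tau}$. Since $\gamma_1(\tau)\ge\gamma e^{-\lambda\tau}$, (26) gives $\bar\gamma\ge\gamma$, proving the claim.

**Entry into the region.** Consider the rounds that end by total time $2/\lambda\le T$. They cover time at least $1/\lambda$, and (25)–(26) give $g_i\ge\gamma_i\ge e^{-2}$ throughout them. If they all fell under Case 2, we would have $\psi_i<2$ and

$$(\psi_1+\psi_2)'\ge g_2/2-4\lambda\ge1/20.$$

Averaging preserves $\psi_1+\psi_2$, so this sum would reach $1/(20\lambda)>4$, a contradiction. Some such round therefore falls under Case 1, and it ends in the invariant region. The final coefficient of $x_\star$ is at least $\sqrt\eta/20$, while its invariant value is zero. $\square$

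## E Proof of Proposition 5.2

*Proof.* Take three equally weighted domains with $x\in\{\pm1\}^2$ and $y\in\{\pm1\}$. In both instances, set

$$\mathbb E_1[y\mid x]=\frac{x_1}4,\qquad\mathbb E_2[y\mid x]=\mathbb E_3[y\mid x]=\frac{x_1}4+\frac{x_2}2,\qquad\mathbb P_k(x)=\frac{1+t_kx_1x_2}4.$$

The first instance has $t=(0,0,0)$, and the second has $t=(0,-\frac12,\frac12)$. Their conditional laws agree. Their pooled laws also agree, because the changes in domains 2 and 3 cancel.

In the first instance, $\mathbb E_k[y\mid x_1]=x_1/4$ for all $k$. Generate $x_2$ from its conditional law given $(x_1,y)$. This gives (5) with $\mathcal I=\{1\}$ and $f^*=x_1/4$. Domain 1 cuts $x_2$, and every expert with access to $x_1$ uses it.

In the second instance, $\mathbb E_ky=0$ for all $k$. Generate $x_1$ from its conditional law given $y$, and then $x_2$ from its conditional law given $(x_1,y)$. This gives (5) with $\mathcal I=\varnothing$, $f^*=0$ and $H=2$. Domain 1 again cuts $x_2$. In domain 2,

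$$\mathbb E_2[y\mid x_1]=\Big(\frac14+\frac{t_2}2\Big)x_1=0.$$

Since $y$ is binary, it is independent of $x_1$, so domain 2 cuts $x_1$. Faithfulness is vacuous.

Both instances are nondegenerate, and their invariant predictors are $x_1/4$ and $0$. $\square$
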